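# A trichotomy for the cost of a barrier update in primal-dual interior-point methods with bounded-growth steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In published tests of the hyperbolic kernel function, the number of inner iterations per barrier update does not grow with the dimension. We ask which constraint matrices allow this. We count the steps needed, from a central point, to divide all complementarity products by four, when no variable may grow by more than a fixed factor in one step and the products must stay bounded. For every minor-closed class of column matroids, the worst-case count with $n$ variables is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(\sqrt n)$. The last case occurs exactly when the class contains one of five explicit families. The lower bounds apply to the hyperbolic-kernel algorithm with threshold $\tau=n$, for every barrier degree and every step rule of bounded growth. In the first two cases, a different algorithm reaches accuracy $\epsilon$ from a central point with $(\log n)^{O(1)}\log(n/\epsilon)$ linear solves.

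## 1. Introduction

We consider the linear optimization problem and its dual,

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Both problems are assumed strictly feasible. For each $\mu>0$ there is then a unique feasible pair $(x_\mu,s_\mu)$ with $x_\mu s_\mu=\mu e$, called the $\mu$-center.

An interior-point method (IPM) based on a kernel function (KF) $\psi$ uses $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$; see [2, 3]. Its search direction is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-\nabla\Psi(v),\tag{1}$$

where $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Guerdouh, Chikouche and Touil [1] introduced the hyperbolic KF given by $\psi(1)=0$ and

$$\psi'(t)=t-g(t),\qquad g(t)=\frac{\sinh^2 1}{\sinh^2t}\Big(\frac{\coth t}{\coth 1}\Big)^{p-1},\qquad p\ge2.\tag{2}$$

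For $p=\log n$ they bound the number of inner iterations per large update by $O(\sqrt n\log n)$.

Their experiments show no such growth. The variable-size test problems have $A=[I\ \ I]$. In [1, Table 5], with $p=2$ and $\theta=0.7$, the total count goes from 18 to 22 as $n$ goes from 10 to 2000, and these are exactly the numbers of barrier updates. This suggests the following question.

*For which constraint matrices is the cost of an update bounded for all $b$ and $c$, and which structures give a cost between $O(1)$ and $\sqrt n$?*

We study steps of *bounded growth*, that is, steps with

$$x_+\le\Gamma x,\qquad s_+\le\Gamma s\tag{3}$$

for a fixed $\Gamma\ge2$. The default step of [1, 2] has this property. We define a number $N(A)$, the worst-case cost of an update for the best sequence of such steps that keeps the products $x_is_i$ bounded.

We show that $N(A)$ is bounded exactly when $A$ splits into blocks of bounded size. Our main result, Theorem 3.9, determines its worst-case order on every minor-closed class of matroids. Bounds on rank or tree-width, planarity and total unimodularity all give such classes. Only the orders $1$, $\log n$ and $\sqrt n$ occur.

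Earlier lower bounds concern particular constructions. Todd and Ye [4] proved an $\Omega(n^{1/3})$ bound for a broad class of long-step methods. Deza, Nematollahi and Terlaky [5] came within logarithmic factors of $\sqrt n$ using redundant Klee–Minty cubes. We borrow their device of letting many redundant constraints push the path, and Powell's [6] use of a polygon. Measuring complexity by a shortest admissible trajectory is the idea behind straight-line complexity [7]. Matroid invariants bound the degree and total curvature of the central curve in [8]. Bounds below $\sqrt n$ are known for reweighted paths [9], which lie outside our model, and for problems defined by M-matrices [10]. We know of no earlier classification of the present kind.

Products, quotients, functions and inequalities of vectors are taken componentwise. We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Matroid terminology follows [11]. The column matroid of $A$ is $M(A)$. Its connected components are the *blocks* of $A$, and $k(A)$ is the size of the largest one. Row operations and a column permutation make $A$ block diagonal with these blocks. The uniform matroid of rank $r$ on $q$ elements is $U_{r,q}$. The *fan* $F_q$ is a path on $q$ vertices together with a vertex adjacent to all of them.

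Section 2 defines $N(A)$ and relates it to the algorithm of [1]. Section 3 proves the classification. Section 4 returns to the test problems, and Section 5 concludes.

## 2. The update cost and its properties

Every $x^0>0$, together with $s^0=1/x^0$, is the 1-center for the data $b=Ax^0$, $c=s^0$. We therefore specify a problem by $A$ and $x^0$. Its feasible pairs are the nonnegative pairs with $x-x^0\in\ker A$ and $s-s^0\perp\ker A$. By orthogonality they satisfy

$$\sum_i\Big(\frac{x_i}{x_i^0}+\frac{s_i}{s_i^0}\Big)=n+x^Ts.\tag{4}$$

**Definition 2.1.** A *chain of length $N$* is a sequence of feasible pairs $(x^l,s^l)$, $0\le l\le N$, whose steps satisfy (3) and for which

$$x^0s^0=e,\qquad x^ls^l\le\Gamma^2e\ \text{ for all } l,\qquad x^Ns^N\le e/4.$$

The *update cost* $N(A)$ is the supremum, over $x^0>0$, of the least length of a chain.

Row operations and positive column scalings do not change $N(A)$. Put $B=\lceil\Gamma^3\rceil$. If $(x,s)$ and $(x',s')$ are equal or consecutive members of a chain, then

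$$xs'\le Be,\qquad x's\le Be.\tag{5}$$

### 2.1. Some technical lemmas

**Lemma 2.2.**

1. $N(A)$ is the maximum of the update costs of the blocks of $A$.
2. If $\ker A^*=(\ker A)^\perp$, then $N(A^*)=N(A)$.
3. $N(A)\le\lceil2\sqrt{k(A)}\,\rceil$.
4. $N(A')\ge N(A)$ for all $A'$ sufficiently close to $A$.
5. Deleting or contracting a column does not increase $N(A)$.

*Proof.* Chains restrict to blocks. Conversely, chains for the blocks can be combined after repeating their last members. This proves item 1. For item 2, exchange $x$ and $s$.

On each block, the derivatives of $\log x_\mu$ and $\log s_\mu$ with respect to $\log\mu$ are orthogonal and have sum $e$. Their entries thus have modulus at most $\sqrt{k(A)}$. The centers with $\mu=2^{-l/\sqrt{k(A)}}$ give item 3.

For item 4, fix $x^0$ attaining $N(A)$. By (3), chains of a given length from $x^0$ are uniformly bounded. If $A'\to A$, then $\ker A'\to\ker A$. Chains of length $N(A)-1$ for a sequence of such matrices would have a subsequence converging to a chain for $A$, which is impossible.

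Finally, suppose that deleting a column preserves the rank. Multiply this column by a positive factor tending to zero, and apply item 4 at the limit matrix and then item 1. If deletion lowers the rank, the column is a block by itself and item 1 applies. Contraction follows by item 2. ∎

**Lemma 2.3.** The all-one row with $n$ entries has update cost at least $\log_\Gamma(n/4)$. For every $A$,

$$N(A)\ge\tfrac12\log_\Gamma\big(k(A)/32\big).$$

*Proof.* For the all-one row take $x^0=(2,1,\dots,1)$. Feasibility gives $s_i=s_1+1/2\ge1/2$ for $i>1$. At the end of a chain we thus have $x_i\le1/2$ for $i>1$, and so $x_1\ge2+(n-1)/2$. Hence $\Gamma^N\ge n/4$.

Lemos and Oxley [12] proved that a connected matroid with $k\ge2$ elements has a circuit or a cocircuit of size at least $\sqrt{2k}$. By duality, assume that it is a cocircuit. Contracting all other columns leaves a single row without zero entries. Delete the entries of the less frequent sign and rescale. This leaves an all-one row with at least $\sqrt{k/2}$ entries, and Lemma 2.2 completes the proof. ∎

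### 2.2. Relation to the kernel-based algorithm

We take $\tau=n$, as in the experiments of [1], and start at the 1-center.

> **Algorithm 1.**
> Input: $p\ge2$, $\theta\in(0,1)$, $\epsilon>0$. Set $(x,s)=(x^0,s^0)$ and $\mu=1$.
> While $n\mu\ge\epsilon$, perform an outer iteration:
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(v)>n$, perform an inner iteration: solve (1) and take a step of some size $\alpha>0$ that keeps $x,s>0$.

Let $\sigma=\|\nabla\Psi(v)\|/2$, and let $\rho$ be the inverse of $-\psi'/2$ on $(0,1]$. The default step is at most $\rho(\sigma)/(2\sigma)$ by [1, Theorem 3.1]. Since $v\ge\rho(\sigma)e$ and $\|d_x\|,\|d_s\|\le2\sigma$, it satisfies (3) with $\Gamma=2$.

**Lemma 2.4.** There is a number $J$, depending only on $\theta$ and $\Gamma$, with the following property. If Algorithm 1 performs at least $J$ outer iterations and its steps satisfy (3), then the iterates of the first $J$ outer iterations form a chain.

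*Proof.* The arithmetic-geometric mean inequality gives

$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}\le v-\tfrac\alpha2\psi'(v).$$

A product $x_is_i$ with $v_i\ge1$ therefore cannot increase. A product with $v_i<1$ becomes at most $\Gamma^2\mu$. So all products stay at most $\Gamma^2$. Since $\psi'(t)\ge t/2$ for $t\ge2$, the largest product $\Pi$ also satisfies

$$\Pi_+\le\max\{\exp(-\alpha/2)\,\Pi,\ 4\Gamma^2\mu\}.\tag{6}$$

At the end of an outer iteration, $\Psi(v)\le n$. From $\psi(t)\ge(t-1)^2/2$ we get $\|v\|^2\le6n$. Let $t_0<1$ solve $\psi(t_0)=1$ for $p=2$. On $(0,1)$ the function $\psi$ increases with $p$, so Jensen's inequality shows that the mean of $v$ is at least $t_0$. Thus

$$t_0^2n\mu\le x^Ts\le6n\mu.$$

Choose $J_0$ with $6(1-\theta)^{J_0}\le t_0^2/2$. Every group of $J_0$ outer iterations then at least halves $x^Ts$. On the other hand, $\psi'(t)\le t$ gives $x_+^Ts_+\ge(1-\alpha)x^Ts$. The step sizes in each group must therefore sum to at least $1/2$. Once $4\Gamma^2\mu\le1/4$, inequality (6) shows that $\lceil4\log(4\Gamma^2)\rceil$ further groups give $\Pi\le1/4$. ∎

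## 3. Complexity analysis

The five families in the classification are

$$U_{2,q},\qquad U_{q-2,q},\qquad M(K_{2,q}),\qquad M^*(K_{2,q}),\qquad M(F_q)\qquad(q\ge3).\tag{7}$$

Within each family, every member is a minor of the next one.

### 3.1. Lower bounds for the five families

**Theorem 3.1.** For each family in (7) and each $q\ge3$, there is a matrix $A$ with $O(Bq^2)$ columns such that $M(A)$ is a minor of a member of that family and $N(A)\ge q/20-1$.

*Proof.* By duality, three constructions suffice. Each has $h$ auxiliary variables $\xi_1,\dots,\xi_h$ with identical columns and initial value 1. Their common dual slack is written $1-y$, where the scalar $y$ is initially zero.

*Rank two.* Put $t_j=j/q$ for $0\le j\le q$, and $h=100Bq^2$. Give $x_j$ the column $(1,2t_j)^T$ and $\xi_i$ the column $(0,1)^T$. Start with $s_j^0=t_j^2+1/h$. Every feasible pair satisfies

$$s_j=t_j^2-2t_jy+y',\qquad \sum_jx_j=X,\qquad 2\sum_jt_jx_j+\sum_i\xi_i\ge h,$$

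for some $y'$. Here $X=\sum_j1/s_j^0$ lies in $[h,2h]$.

For a member of a chain, let $j^*$ minimize $s_j$. Initially $j^*=0$. The second differences of $s_j$ equal $2/q^2$, so $s_j\ge l(l-1)/q^2$ when $|j-j^*|=l$. By (5), both this member and the next one satisfy

$$\sum_{|j-j^*|\ge2}x_j\le2Bq^2\le X/50.$$

The sets $\{j^*-1,j^*,j^*+1\}$ of consecutive members must therefore meet. So $j^*$ moves by at most 2 in a step.

Consider the last member. If $y>1/2$, then $j^*\ge q/2-1$. Otherwise every $\xi_i\le1/2$, and

$$X/8\le h/4\le\sum_jt_jx_j\le X(j^*+1)/q+X/50.$$

In both cases $j^*\ge q/10-1$, so the chain has length at least $q/20-1$. A small generic perturbation makes the matroid uniform of rank two. By Lemma 2.2 it preserves the bound.

For the other two constructions put

$$\delta=1/(2q),\qquad U=4B/\delta,\qquad h=4qU.$$

Besides $\xi$, there are variables $x_j,\bar x_j$ for $1\le j\le q$, with slacks $s_j,\bar s_j$. In both constructions feasibility will imply $\sum_i\xi_i\ge h-qU=3h/4$. Some $\xi_i$ is then at least $3/4$, so

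$$y\ge2/3\quad\text{at the end of every chain.}\tag{8}$$

*The graph $K_{2,q}$.* The constraints fix the quantities $x_j+\bar x_j$ and $\sum_jx_j+\sum_i\xi_i$. The matroid is that of $q$ two-edge paths and $h$ edges joining the same two vertices. It is a minor of $M(K_{2,q+h})$.

Start with $\bar x_j^0=U$ and $s_j^0=j\delta+1/U$. No $x_j$ can exceed its initial value by more than $U$, so (8) holds. Every feasible pair satisfies

$$x_j+\bar x_j>U,\qquad s_j=j\delta-y+\bar s_j.$$

Suppose that a step goes from $y\le(j-\frac12)\delta$ to $y\ge(j+\frac12)\delta$. Then $s_j\ge\delta/2$ before the step and $\bar s_j\ge\delta/2$ after it. By (5), both $x_j$ and $\bar x_j$ are at most $U/2$ before the step, a contradiction. By induction, $y<(l+\frac12)\delta$ after $l\le q$ steps. In view of (8), at least $q$ steps are needed.

*The fan.* The constraints fix $x_j+\bar x_j-\bar x_{j-1}$, where $\bar x_0=0$, and $\sum_i\xi_i-\bar x_q$. The matroid is that of $F_{q+1}$ with its last spoke repeated $h$ times. It is a minor of $M(F_{q+h})$.

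Start with $\bar x_j^0=jU$ and $s_j^0=j\delta+\sum_{i=j}^q1/(iU)$. Since $\bar x_q\ge0$, (8) holds again. Every feasible pair satisfies

$$x_j+\bar x_j>U,\qquad s_j=j\delta-y+\sum_{i=j}^q\bar s_i.$$

For a member of a chain, let $j^*$ be the largest index with $x_j>U/2$, or 0 if there is none. Initially $j^*=0$. For $i>j^*$ we have $\bar x_i>U/2$, so (5) gives $\bar s_i\le\delta/2$ at this member and the next one. At the next member,

$$s_{i+1}-s_i=\delta-\bar s_i\ge\delta/2\qquad(j^*<i<q).$$

There we have $s_j\ge\delta/2$, and hence $x_j\le U/2$, for all $j\ge j^*+2$. Thus $j^*$ increases by at most 1 in a step.

At the last member, either $j^*=q$ or

$$0\le s_{j^*+1}\le(j^*+1)\delta-\tfrac23+\tfrac14.$$

At least $5q/6-1$ steps are therefore needed. ∎

### 3.2. Structure of the remaining matrices

A *bundle* is a set of elements that are pairwise parallel or pairwise in series. Singletons are bundles. We use two known theorems.

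* **Cunningham and Edmonds** ([13]; see [11, Section 8.3]). A connected matroid with at least three elements is a 2-sum, along a tree, of pieces with at least three elements. Each piece is a circuit, a cocircuit, or a 3-connected matroid with at least four elements. No two circuits are adjacent, and no two cocircuits are adjacent.
* **Ding, Oporowski, Oxley and Vertigan** [14]. For each $q\ge3$, every sufficiently large 3-connected matroid has one of the following minors: $U_{2,q+2}$, $M(K_{3,q})$, the dual of one of these, or a wheel, whirl or spike (with tip) of rank $q$.

We also use the standard facts that the 2-sum along a subtree is isomorphic to a minor, and that deletions and contractions may be carried out inside the pieces as long as no basepoint becomes a loop or coloop.

**Lemma 3.2.** For each $q\ge3$ there is an $r$ such that every connected matroid with none of the five minors (7) can be partitioned into at most $r$ bundles.

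*Proof.* We may assume that there are at least three elements. Deleting a rim element from a wheel or whirl of rank $q$ gives $M(F_q)$. Contracting the tip of a spike of rank $q$ gives $M^*(K_{2,q})$. The other matroids in the second theorem plainly have minors in (7). So the 3-connected pieces have bounded size, and hence bounded degree in the tree.

A piece that is not a cocircuit is simple and connected. It thus has a minor $U_{2,3}$ containing any two prescribed elements. Dually, a piece that is not a circuit has such a minor $U_{1,3}$. Every piece has such a minor $U_{1,2}$.

Suppose that a cocircuit has $q$ neighbours. Reduce each of them to $U_{2,3}$, keeping its basepoint, and delete the other elements of the cocircuit. The result is $M(K_{2,q})$. Dually, a circuit with $q$ neighbours gives $M^*(K_{2,q})$. All degrees are therefore bounded.

Suppose that the tree has a path with $4q$ pieces. Among its inner pieces choose $2q-3$ consecutive disjoint pairs. Each pair contains a piece that is not a cocircuit and a piece that is not a circuit. Keeping the basepoints on the path, reduce one piece of each pair, alternately to $U_{2,3}$ and to $U_{1,3}$. Reduce the other piece to $U_{1,2}$, which removes it from the path. The resulting 2-sum is $M(F_q)$. So the diameter is bounded too.

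The tree thus has boundedly many pieces. The elements of the matroid in a circuit or cocircuit piece form a bundle. The remaining elements are bounded in number, and we take them as singletons. ∎

### 3.3. Matrices with few bundles

In this subsection the columns of $A$ are partitioned into $r$ bundles.

On a series bundle write $(u_j,w_j)=(x_j,s_j)$. On a parallel bundle write $(u_j,w_j)=(s_j,x_j)$. Within a bundle, the feasible increments of the $u_j$ are proportional, with fixed nonzero ratios. Scale the columns so that these ratios are $\pm1$, and split each bundle according to sign. We obtain $d\le2r$ *classes*. Within each class all $u_j$ have the same increment.

In class $i$, choose an index $j_i$ with the smallest $u_j^0$. Scale the whole class so that $u_{j_i}^0=1$. Put

$$z_i=u_{j_i},\qquad\zeta_i=\sum_{j\in\text{class }i}w_j.$$

Then $u_j=z_i+\kappa_j$ with constants $\kappa_j\ge0$. Let $\Lambda$ be the affine space of all $(z,\zeta)$ arising from solutions of the linear feasibility equations.

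**Lemma 3.3.**

1. Any two points of $\Lambda$ satisfy $(z-z')^T(\zeta-\zeta')=0$.
2. If $(z,\zeta)\in\Lambda$, then $u_j=z_i+\kappa_j$ and any $w$ with class sums $\zeta$ satisfy the linear feasibility equations.
3. Put $(\hat x_i,\hat s_i)=(z_i,\zeta_i)$ on series classes and $(\hat x_i,\hat s_i)=(\zeta_i,z_i)$ on parallel classes. In these coordinates, $\Lambda=(\hat x^0+W)\times(\hat s^0+W^\perp)$ for a subspace $W\subseteq\mathbb R^d$.

*Proof.* Item 1 is the identity $\Delta x^T\Delta s=0$. The difference of two unit vectors from the same class lies in $(\ker A)^\perp$ for a series class, and in $\ker A$ for a parallel class. This gives item 2.

The space $\Lambda$ is the product of its primal and dual parts, whose directions are orthogonal by item 1. It is the image of an $n$-dimensional affine space. Along a fibre, $u$ and the class sums of $w$ are fixed, so fibres have dimension at most $n-d$. Hence $\dim\Lambda\ge d$, which gives item 3. ∎

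**Theorem 3.4.** $N(A)\le16^r\big(1+\lceil\log_2(32n^2)\rceil\big)$.

*Proof.* For $0\le\lambda\le1$ consider the staircase

$$G_\lambda=\big(\{0\}\times[\lambda,\infty)\big)\cup\big([0,\lambda]\times\{\lambda\}\big)\cup\big(\{\lambda\}\times[0,\lambda]\big)\cup\big([\lambda,\infty)\times\{0\}\big).$$

It is symmetric in its two coordinates. It is also the graph of the superdifferential of $t\mapsto\lambda\min\{t,\lambda\}$ on $[0,\infty)$. Define

$$Z=\{(\lambda,z,\zeta):\ 0\le\lambda\le1,\ (z,\zeta)\in\Lambda,\ (z_i,\zeta_i/\zeta_i^0)\in G_\lambda\text{ for all }i\}.$$

This is a union of at most $4^d$ closed polyhedra. By Lemma 3.3, its fibre over $\lambda$ is the set of optimal primal-dual pairs of

$$\min\Big\{\sum_i\hat s_i^0\big(\hat x_i-\lambda\min\{\hat x_i,\lambda\hat x_i^0\}\big):\ \hat x\in\hat x^0+W,\ \hat x\ge0\Big\}.$$

This polyhedral convex program is feasible and coercive. Every fibre is therefore nonempty and convex.

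We lift points of $Z$ to feasible pairs. In class $i$, let $t_i=\min\{\zeta_i/\zeta_i^0,\lambda\}$. Set $u_j=z_i+\kappa_j$ and $w_j=t_iw_j^0$, and then add $\zeta_i-t_i\zeta_i^0$ to $w_{j_i}$. The lift is feasible by Lemma 3.3, and it is affine on each of the polyhedra.

The lift satisfies $xs\le\lambda e$. Indeed, if $z_i>\lambda$, then $w$ vanishes on the class. If $z_i\le\lambda$, then $u_j\le u_j^0$ and $t_i\le\lambda$, while the added term is nonzero only when $u_{j_i}=0$.

By (4) the lifts are bounded, so $Z$ is compact. A compact set with nonempty connected fibres over an interval is connected. Hence $(1,e,\zeta^0)$ is joined to a point with $\lambda=0$ by at most $4^d$ segments, each lying in one of the polyhedra. Their lifts form a polygonal path starting at $(x^0,s^0)$.

Replace each point of this path by $(1-\eta)(x,s)+\eta(x^0,s^0)$, where $\eta=1/(16n)$. By (4), the products are now at most

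$$\lambda+2n\eta+\eta^2\le\lambda+1/4,$$

and all entries of $x/x^0$ and $s/s^0$ lie in $[\eta,2n]$.

Parametrize each segment by $[0,1]$ and visit the points $0,2^{-L},2^{1-L},\dots,1$, where $L=\lceil\log_2(32n^2)\rceil$. Every affine function $\varphi:[0,1]\to[\eta,2n]$ satisfies $\varphi(2^{-L})\le2\varphi(0)$ and $\varphi(2t)\le2\varphi(t)$. The visited points therefore form a chain of length at most $4^d(L+1)$. ∎

This chain may pass close to the boundary. We next show that the central path itself is almost as short.

Put $\chi(\mu)=\frac12\log(x_\mu/s_\mu)$. For any matrix $A$, let $K(A)$ be the supremum of the numbers $K$ for which there are $x^0$ and $1\ge\mu_0>\dots>\mu_K\ge1/5$ with

$$\|\chi(\mu_l)-\chi(\mu_{l-1})\|_\infty\ge1/10\qquad(1\le l\le K).$$

The next proof combines Taylor approximation with a count of connected components, in the manner of Yomdin [15]. It uses Milnor's bound [16, Theorem 3]: a subset of $\mathbb R^j$ defined by weak polynomial inequalities whose degrees sum to $D$ has at most $\frac12(D+2)(D+1)^{j-1}$ connected components.

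**Theorem 3.5.** $K(A)\le C_r(\log 2n)^{6r+2}$, where $C_r$ depends only on $r$.

*Proof.* Constants in this proof may depend on $r$. On the central path,

$$\zeta_i=\mu f_i(z_i),\qquad f_i(t)=\sum_{j\in\text{class }i}\frac1{t+\kappa_j}.$$

For $1/5\le\mu\le1$, identity (4) gives $z_i\le2n$ and $\mu/z_i\le2n$. So $z_i$ lies in $I=[1/(10n),2n]$. On $I$ we have $-f_i'\ge1/(4n^2)$.

Divide $I$ into $O(\log2n)$ closed intervals with endpoint ratio at most 2. On each of them, the Taylor series of $1/(t+\kappa_j)$ at the midpoint is geometric, with ratio at most $1/3$ in modulus. So on each interval there is a polynomial $\tilde f_i$ of degree $O(\log2n)$ with

$$|f_i-\tilde f_i|\le\eta:=10^{-5}n^{-4}.$$

For each choice of one interval per class, consider the points $(\mu,z,\zeta)\in[1/5,1]\times\Lambda$ such that, for all $i$, the number $z_i$ lies in the chosen interval and $|\zeta_i-\mu\tilde f_i(z_i)|\le\eta$. Let $S$ be the union of these $O((\log2n)^d)$ sets. It contains the central points $(\mu,z(\mu),\zeta(\mu))$.

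For any $(\mu,z,\zeta)\in S$, Lemma 3.3 gives

$$0=(z-z(\mu))^T(\zeta-\zeta(\mu))\le-\frac{\|z-z(\mu)\|^2}{20n^2}+2\eta\sqrt d\,\|z-z(\mu)\|.$$

Since $d\le n$, it follows that

$$|\log z_i-\log z_i(\mu)|\le10n\cdot40n^{5/2}\eta<1/100.\tag{9}$$

For a class $i$ and a number $\gamma$, let $Y_{i,\gamma}$ be the projection of $S\cap\{z_i=\exp\gamma\}$ to the $\mu$-axis. Apply Milnor's bound in $\mathbb R^{2d+1}$ to each of the sets forming $S$. It shows that $Y_{i,\gamma}$ has $O((\log2n)^{3d+1})$ components.

Now take a sequence as in the definition of $K(A)$. At most 16 of its intervals have $\log(\mu_{l-1}/\mu_l)\ge1/10$. Consider any other interval. Since $\pm\chi_j=\log u_j-\frac12\log\mu$, some $\log u_j$ changes by at least $1/20$ between its endpoints. As $\kappa_j\ge0$, so does the corresponding $\log z_i$.

Choose $\gamma\in\frac1{50}\mathbb Z$ between these two values of $\log z_i$, at distance at least $1/100$ from both. By continuity, the interval meets $Y_{i,\gamma}$. By (9), neither endpoint belongs to $Y_{i,\gamma}$. So the interior of the interval contains a whole component of $Y_{i,\gamma}$.

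The intervals have disjoint interiors, and only $O(\log2n)$ pairs $(i,\gamma)$ can occur. Therefore $K=O((\log2n)^{3d+2})$. ∎

### 3.4. Computation of the steps

We first turn a bound on $K(A)$ into an algorithm. The fixed-point form of the centering equations below is, up to scaling, that of Jiang, Kyng and Zöcklein [17]. Modifying the nonlinearity outside a box is in the spirit of [18].

**Theorem 3.6.** For every $A$, there is an algorithm that goes from the 1-center to a feasible pair with $x^Ts\le\epsilon$, where $\epsilon\le1/2$, in $O((K(A)+1)\log(n/\epsilon))$ steps satisfying (3). Each step uses $O(\log^22n)$ linear solves with a single matrix $AD^2A^T$, where $D$ is diagonal.

*Proof.* We maintain a strictly feasible pair and a value $\mu$ such that

$$\|\log(x/x_\mu)\|_\infty\le1/100,\qquad\|\log(s/s_\mu)\|_\infty\le1/100.\tag{10}$$

It suffices to go from $\mu=1$ to $\mu=1/5$ in $K(A)+1$ steps, since we can then rescale $c$ and repeat.

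Let $D=\operatorname{diag}\sqrt{x/s}$, and let $P$ be the orthogonal projector onto $\ker AD$. For a trial value $\mu'\in[1/5,\mu]$ put $v=\sqrt{xs/\mu'}$ and

$$H(\omega)=\sqrt{e+\min\{\omega^2,e\}},\qquad T(\omega)=(2P-I)(H(\omega)-v).$$

As $2P-I$ is orthogonal, $T$ is a contraction with constant $1/\sqrt2$. Denote its fixed point by $\omega(\mu')$. For every $\omega$, the pair

$$x_+=\sqrt{\mu'}\,D\big(H(\omega)+T(\omega)\big),\qquad s_+=\sqrt{\mu'}\,D^{-1}\big(H(\omega)-T(\omega)\big)\tag{11}$$

satisfies the linear feasibility equations. Indeed, $H+T-v=2P(H-v)$ and $H-T-v=2(I-P)(H-v)$.

If $\omega=\omega(\mu')$ and $\|\omega\|_\infty\le1$, then (11) is positive and has products $\mu'$. So it is the $\mu'$-center, and

$$\omega(\mu')=\sinh\big(\chi(\mu')-\tfrac12\log(x/s)\big).\tag{12}$$

Conversely, put $\beta=\chi(\mu)-\frac12\log(x/s)$ and take $\mu'=\mu$. Then $\exp(\beta)-v\in\ker AD$ and $\exp(-\beta)-v\perp\ker AD$. Together with (10), this shows that $\sinh\beta$ is the fixed point. Thus $\|\omega(\mu)\|_\infty\le0.011$.

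By the contraction property, $\omega(\mu')$ is $O(\sqrt n)$-Lipschitz in $\mu'$ and has norm $O(\sqrt n)$. So $O(\log2n)$ applications of $T$, starting at zero, give $\tilde\omega$ with $\|\tilde\omega-\omega(\mu')\|\le10^{-3}$.

First try $\mu'=1/5$, and accept it if $\|\tilde\omega\|_\infty\le1/4$. Otherwise bisect $[1/5,\mu]$ until $0.13\le\|\tilde\omega\|_\infty\le1/4$. During the bisection, keep a computed norm above $1/4$ at the left endpoint and below $0.13$ at the right endpoint. By the Lipschitz bound, $O(\log2n)$ trials suffice.

Now take the step (11) with $\tilde\omega$. At the exact fixed point, the entries of $H\pm T$ lie in $[0.77,1.29]$. Replacing it by $\tilde\omega$ changes them by less than $0.002$. So (10) holds at $\mu'$. Since $v\ge0.99e$, no variable more than doubles. Unless $\mu'=1/5$, equations (10) and (12) give

$$\|\chi(\mu')-\chi(\mu)\|_\infty\ge\operatorname{arcsinh}(0.129)-0.01>1/10.$$

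There are at most $K(A)$ such steps. ∎

When the blocks are small, Algorithm 1 itself suffices.

**Theorem 3.7.** Fix $p$ and $\theta$, and let $k=k(A)$. There is a constant $c_0=c_0(p,\theta)>0$ such that Algorithm 1 with $\alpha=c_0/k$ satisfies (3) and takes $O(k)$ inner iterations in every outer iteration.

*Proof.* Let $t_1>1$ solve $\psi(t_1)=1$. Put $\delta=\frac12\log t_1$ and $V=t_1^{3/2}/\sqrt{1-\theta}$. We show that the conditions

$$e\le v\le Ve,\qquad\max_i\log v_i-\min_i\log v_i\le\delta\tag{13}$$

always hold. They hold initially. Just before an update, $\Psi(v)\le n$ gives $\min v_i\le t_1$, and hence $\max v_i\le t_1^{3/2}$. So the update preserves (13).

Before an inner iteration, $\Psi(v)>n$ gives $\max v_i>t_1$. Thus $\log v_i>\delta$ for all $i$. The vectors $d_x,d_s$ are orthogonal on each block, so $d_{x,i}^2+d_{s,i}^2\le kV^2$. For small $c_0$, all relative changes of the variables are therefore at most $1/2$. Using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, we obtain

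$$\log v_{+,i}=\log v_i-\tfrac\alpha2\varphi(\log v_i)+E_i,\qquad|E_i|\le\tfrac12\alpha^2kV^2,$$

where $\varphi(\log t)=1-g(t)/t$.

We have $\varphi(0)=0$ and $\varphi<1$. Also $0<c_1\le\varphi'\le c_2$ on $[0,\log V]$, for constants $c_1,c_2$. Take $c_0$ so small that $\alpha c_2\le2$ and $\alpha kV^2\le c_1\delta/2$. The new spread of the logarithms is then at most

$$(1-\alpha c_1/2)\delta+\alpha^2kV^2\le\delta.$$

Every $\log v_i$ decreases by at least $\alpha c_1\delta/4$, and by at most $\delta$ if $c_0$ is small. Hence (13) persists, and there are at most $4\log V/(\alpha c_1\delta)=O(k)$ inner iterations. ∎

Combining this with Lemmas 2.3 and 2.4 answers the first part of our question.

**Corollary 3.8.** Fix $p$, $\theta$, $\Gamma$ and an arbitrary family of matrices. The following are equivalent.

1. With some step rule satisfying (3), the number of inner iterations per outer iteration of Algorithm 1 is bounded uniformly over the family, all strictly feasible data and all $\epsilon$.
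2. The block size $k(A)$ is bounded on the family.

### 3.5. Iteration bounds for minor-closed classes

Let $\mathcal M$ be a class of real-representable matroids that is closed under isomorphism and minors and has a nonempty member. Let $N_{\mathcal M}(n)$ be the largest value of $N(A)$ over matrices with at most $n$ columns and $M(A)\in\mathcal M$.

**Theorem 3.9.** For every fixed $\Gamma\ge2$, exactly one of the following holds. The constants depend only on $\mathcal M$ and $\Gamma$.

1. The connected members of $\mathcal M$ have bounded size, and $N_{\mathcal M}(n)=\Theta(1)$.
2. The connected members have unbounded size, none of the five families (7) is contained in $\mathcal M$, and $N_{\mathcal M}(n)=\Theta(\log n)$.
3. One of the five families is contained in $\mathcal M$, and $N_{\mathcal M}(n)=\Theta(\sqrt n)$.

In cases 1 and 2, a feasible pair with $x^Ts\le\epsilon\le1/2$ can be computed from the 1-center with $(\log 2n)^{O(1)}\log(n/\epsilon)$ linear solves.

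In case 3, there are problems in the class on which Algorithm 1 needs $\Omega(\sqrt n)$ inner iterations to complete its first $J(\theta,\Gamma)$ outer iterations. This holds for every $p\ge2$ and every step rule satisfying (3).

*Proof.* The families (7) consist of connected matroids of unbounded size. So the three structural conditions are exclusive and exhaustive. Lemma 2.2 gives the order in case 1 and the upper bound in case 3. The lower bounds in case 3 follow from Theorem 3.1, with $q=\Theta(\sqrt n)$, and Lemma 2.4.

In cases 1 and 2, there is a $q$ for which none of the five matroids (7) belongs to $\mathcal M$. By Lemma 3.2, every block consists of at most $r$ bundles, with $r$ depending only on $\mathcal M$. Theorem 3.4 and Lemma 2.2 give $N_{\mathcal M}(n)=O(\log n)$.

For the algorithm, apply Theorems 3.5 and 3.6 to all blocks simultaneously, each with its own value of $\mu$. One block-diagonal solve serves all of them.

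Finally, in case 2 the result of [12] shows that $\mathcal M$ contains all $U_{1,n}$ or all $U_{n-1,n}$. Lemma 2.3 and duality give $N_{\mathcal M}(n)\ge\log_\Gamma(n/4)$. ∎

## 4. Test problems

Table 1 lists some consequences of Sections 2 and 3. No numerical experiments are involved. Incidence matrices are taken over all orientations, with redundant rows removed.

**Table 1.** Worst-case update cost.

| Constraint matrices | Order of $N(A)$ |
|---|---|
| $[I\ \ I]$, as in the variable-size tests of [1] | $1$ |
| One row | $\log n$ |
| Incidence matrices of cactus graphs | $\log n$ |
| Two rows | $\sqrt n$ |
| Incidence matrices of outerplanar graphs | $\sqrt n$ |
| $[I\ \ I]$ with the added row $(e^T\ \ 0)$ | $\sqrt n$ |

The blocks of a cactus graph are edges and cycles, so each is a single bundle. The fan construction of Theorem 3.1 is outerplanar. The second construction of that theorem is a contraction of the matrix in the last row.

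### Comments

* The variable-size matrices of [1] have $k(A)=2$. By Theorem 3.7, for fixed $p$ and $\theta$, even a constant step size gives a dimension-free count per update on them, for all data.
* One added constraint moves these matrices from the easiest case to the hardest. Theorem 3.1 supplies explicit data for such tests.
* For every class in case 3, the bound $O(\sqrt n\log n)$ per update in [1] is within a factor $O(\log n)$ of the best that any step rule satisfying (3) can achieve.

## 5. Conclusions and remarks

For steps of bounded growth with bounded complementarity products, the worst-case cost of an update on a minor-closed class has order $1$, $\log n$ or $\sqrt n$. The classes that avoid $\sqrt n$ are exactly those whose blocks consist of boundedly many series and parallel bundles. Low rank, planarity and total unimodularity are not enough.

Two limits should be stated. First, the lower bounds use (3). They cover the default step of [1], but they cover its practical step only if growth is capped. Second, in the middle case the polylogarithmic algorithm is that of Theorem 3.6, and we have not proved such a bound for Algorithm 1. It would be interesting to classify the behaviour of Algorithm 1 on these classes, and to determine what changes when (3) is removed.
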